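# A short proof of the Lemor–Gobet–Warin error bound for generalized backward stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemor, Gobet and Warin bounded the empirical quadratic error of a truncated least-squares scheme for Markovian backward stochastic differential equations with Lipschitz driver, in which one set of simulated paths serves for all the regressions. We give a short, self-contained proof of their theorem that uses no covering numbers, Vapnik–Chervonenkis theory, concentration inequalities or resampled paths. The dependence between the regressions is handled by one estimate on two orthogonal projections, which holds simultaneously for all bounded error vectors. For the same scheme and the same norm, the argument gives a stronger bound, whose statistical part is linear in the number of basis functions and has no exponential remainder.

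*Keywords:* backward stochastic differential equations; contraction principle; empirical regressions

## 1. Introduction

Let $W$ be a $q$-dimensional Brownian motion and $X$ a Markov process in $\mathbb R^d$, for instance a jump-diffusion, on a filtered space $(\Omega,\mathcal F,(\mathcal F_t)_t,\mathbb P)$. Consider the generalized backward stochastic differential equation (BSDE)

$$-\mathrm dY_t=f(t,X_t,Y_t,Z_t)\,\mathrm dt-Z_t\,\mathrm dW_t-\mathrm dL_t,\qquad Y_T=\phi(X_T),\tag{1}$$

where $L$ is a martingale orthogonal to $W$. Lemor, Gobet and Warin (2006) approximate $(Y,Z)$ by backward least-squares regressions at $N$ dates, with time step $h=T/N$, along $M$ simulated paths. Their main result (their Theorem 2) bounds the error in terms of $h$, $M$ and the regression bases. The purpose of this paper is to prove that result by a much shorter argument.

### 1.1. Applications

Equation (1) describes prices and hedges in nonlinear or incomplete markets; see El Karoui *et al.* (1997). An error bound that is explicit in all the parameters tells the user how many paths and basis functions suffice for a prescribed accuracy.

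### 1.2. Where the dependence between regressions comes in

The same paths are used at every date. The responses of one regression therefore involve a function fitted to the whole sample, and they are not independent.

Lemor *et al.* (2006) overcome this by introducing a conditionally independent copy of each transition and two auxiliary families of regressions. They compare the two samples on three families of events. The probabilities of these events are controlled by symmetrization, Hoeffding's inequality and Vapnik–Chervonenkis bounds on covering numbers. Gobet and Lemor (2006) restate the result, refer to the same proof, and suggest that the bound is not optimal.

We know of no other proof for this algorithm. The closest related analyses change the algorithm by drawing new simulations at each date. This is so for the modified scheme of Gobet and Lemor (2006), the multi-step scheme of Gobet and Turkedjiev (2016), and the segment-wise schemes of Bender and Meyer (2023), which include a resimulated one-step scheme. For optimal stopping, Zanger (2020) treats a single set of paths by means of the Vapnik–Chervonenkis dimension.

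### 1.3. Our contributions

We view the algorithm as a recursion on vectors of $\mathbb R^M$. The stability of the exact time-discretized equation comes from the standard inequality

$$|\mathbb E(\xi e\mid\mathcal F_{t_k})|^2\leqslant\mathbb E\big(|e-\mathbb E(e\mid\mathcal F_{t_k})|^2\mid\mathcal F_{t_k}\big),\tag{2}$$

where $\xi$ is a normalized Brownian increment and $e$ is the error at the next date. We prove an analogue of (2) with empirical projections in place of conditional expectations (Proposition 3(c)). Its remainder is controlled uniformly over *all* vectors $e$ in a cube of $\mathbb R^M$. It then does not matter how the error depends on the sample, or from which class of functions it comes.

This gives Theorem 1, from which the bound of Lemor *et al.* (Theorem 2) follows in a few lines. Both theorems concern the localized equation and the empirical norm, and assume a Markov chain and a Lipschitz driver.

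Several ingredients are known. Our uses of truncation, of Pythagoras' theorem and of a variance term to absorb the error on $Z$ follow Lemor *et al.* (2006). The trace computation (8) is classical; see Györfi *et al.* (2002, Theorem 11.1). Lemma 1 is a variant of the contraction principle (Ledoux and Talagrand 1991). It combines the term-by-term replacement of Meir and Zhang (2003) and Maurer (2016) with the negative quadratic offset of Liang *et al.* (2015). To our knowledge, the new element is Proposition 3(c) and its use to remove the dependence problem. Everything we need is proved below.

### 1.4. Organization of this paper

Section 2 presents the algorithm, the two theorems and their consequence for the complexity. Section 3 contains the proofs.

## 2. The algorithm

### 2.1. Model

Put $t_k=kh$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. Let $(X_k)_{0\leqslant k\leqslant N}$ be an adapted time discretization of $X$, such as the Euler scheme.

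**Assumption 1.** *The conditional law of $(X_{k+1},\Delta W_k)$ given $\mathcal F_{t_k}$ depends only on $X_k$.*

We write $\mathbb E_{k,x}$ for the expectation under this law when $X_k=x$. We choose a version for which $\Delta W_k$ has law $\mathcal N(0,h\,\mathrm{Id})$ for every $x$.

**Assumption 2.** *The functions $f$ and $\phi$ are continuous, and for all arguments*

$$|f(t,x,y,z)-f(t,x,y',z')|\leqslant C_f(|y-y'|+|z-z'|).$$

Assumption 1 is the Markov property by which Lemor *et al.* (2006) define their regression functions, and Assumption 2 follows from their Assumption 3. We do not need their Assumptions 1, 2 and 4, nor any smallness of $h$.

### 2.2. Notation

Throughout, $|\cdot|$ is the Euclidean norm and $[s]_c=(-c)\vee s\wedge c$. Truncations and products of vectors act coordinatewise.

#### 2.2.1. Localization

Fix positive thresholds $R=(R_0,\dots,R_d)$. The functions $f^R$ and $\phi^R$ are obtained from $f$ and $\phi$ by replacing each space coordinate $x_i$ with $[x_i]_{R_i}$. For $1\leqslant l\leqslant q$, set

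$$\xi_{l,k}=[\Delta W_{l,k}/\sqrt h]_{R_0}.$$

Under $\mathbb E_{k,x}$, these $q$ variables are independent and centred, with variance at most 1. The functions to be approximated are given by $y_N=\phi^R$ and

$$\begin{aligned}
\sqrt h\,z_{l,k}(x)&=\mathbb E_{k,x}\big(\xi_{l,k}\,y_{k+1}(X_{k+1})\big),\\
y_k(x)&=\mathbb E_{k,x}\big(y_{k+1}(X_{k+1})+hf^R(t_k,x,y_{k+1}(X_{k+1}),z_k(x))\big),
\end{aligned}\tag{3}$$

where $z_k=(z_{l,k})_{1\leqslant l\leqslant q}$.

#### 2.2.2. Bases and simulations

For $0\leqslant l\leqslant q$ and $0\leqslant k<N$, let $p_{l,k}$ be a vector of $K_{l,k}$ deterministic measurable functions on $\mathbb R^d$. The approximation error of these bases at date $k$ is

$$\mathcal A_k=\inf_\alpha\mathbb E|y_k(X_k)-\alpha\cdot p_{0,k}(X_k)|^2+\sum_{l=1}^q\inf_\alpha\mathbb E|\sqrt h\,z_{l,k}(X_k)-\alpha\cdot p_{l,k}(X_k)|^2.$$

We draw $M$ independent copies of $((X_k)_k,(\Delta W_k)_k)$, indexed by a superscript $m$. Let $K^M_{l,k}\leqslant K_{l,k}$ be the dimension of the random subspace

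$$V_{l,k}=\big\{(\alpha\cdot p_{l,k}(X_k^m))_{1\leqslant m\leqslant M}:\alpha\in\mathbb R^{K_{l,k}}\big\}\subset\mathbb R^M.$$

#### 2.2.3. Truncation level and constants

Let $B>0$ be any common bound for the functions $|y_k|$ and $\sqrt h\,|z_{l,k}|$; Proposition 1 supplies one. The letter $C$ denotes constants depending only on $T$, $q$ and $C_f$.

### 2.3. Description of the algorithm

Start from $\hat y_N=\phi^R$. For $k=N-1,\dots,0$, first choose $\alpha_{l,k}$, for $1\leqslant l\leqslant q$, to minimize

$$\sum_{m=1}^M\big|h^{-1/2}\xi^m_{l,k}\,\hat y_{k+1}(X^m_{k+1})-\alpha\cdot p_{l,k}(X_k^m)\big|^2,$$

and put $\hat z_{l,k}=[\alpha_{l,k}\cdot p_{l,k}]_{B/\sqrt h}$. Then choose $\alpha_{0,k}$ to minimize

$$\sum_{m=1}^M\big|\hat y_{k+1}(X^m_{k+1})+hf^R(t_k,X^m_k,\hat y_{k+1}(X^m_{k+1}),\hat z_k(X^m_k))-\alpha\cdot p_{0,k}(X^m_k)\big|^2,$$

and put $\hat y_k=[\alpha_{0,k}\cdot p_{0,k}]_B$. The values at the sample points do not depend on the choice of minimizers.

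This is the algorithm of Lemor *et al.* (2006). Our $y_k$, $z_k$, $\hat y_k$, $\hat z_k$ and $B$ are their $y_k^{N,R}$, $z_k^{N,R}$, $y_k^{N,R,M}$, $z_k^{N,R,M}$ and $C_y(R)$.

### 2.4. Main convergence results

The error to be bounded is

$$\mathcal E=\max_{0\leqslant k\leqslant N}\mathbb E\frac1M\sum_{m=1}^M|\hat y_k(X_k^m)-y_k(X_k^m)|^2+h\sum_{k=0}^{N-1}\mathbb E\frac1M\sum_{m=1}^M|\hat z_k(X_k^m)-z_k(X_k^m)|^2.$$

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\mathcal E\leqslant C\sum_{k=0}^{N-1}\Bigg\{\mathcal A_k+\frac{B^2}{M}\bigg(\frac{\mathbb E K^M_{0,k}}h+\sum_{l=1}^q\mathbb EK^M_{l,k}\bigg)\Bigg\}.$$

**Theorem 2** (the bound of Lemor *et al.* 2006). *Under Assumptions 1 and 2, there is a constant $C$ such that, for every $\beta\in\,]0,1]$,*

$$\mathcal E\leqslant C\frac{B^2}M\sum_{k=0}^{N-1}\sum_{l=0}^q\mathbb EK^M_{l,k}+Ch^\beta+C\sum_{k=0}^{N-1}\mathcal A_k+C\frac{B^2}h\sum_{k=0}^{N-1}(I_k+J_k),$$

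*where, with $K_{0,N}=0$ and with terms of rank zero read as zero,*

$$\begin{aligned}
I_k={}&\mathbb E\Bigg(K^M_{0,k}\exp\bigg(-\frac{Mh^{\beta+2}}{72B^2K^M_{0,k}}+CK_{0,k+1}\log\frac{CB(K^M_{0,k})^{1/2}}{h^{(\beta+2)/2}}\bigg)\Bigg)\\
&+h\sum_{l=1}^q\mathbb E\Bigg(K^M_{l,k}\exp\bigg(-\frac{Mh^{\beta+1}}{72B^2R_0^2K^M_{l,k}}+CK_{0,k+1}\log\frac{CBR_0(K^M_{l,k})^{1/2}}{h^{(\beta+1)/2}}\bigg)\Bigg),\\
J_k={}&\exp\bigg(-\frac{Mh^{\beta+2}}{72B^2}+CK_{0,k}\log\frac{CB}{h^{(\beta+2)/2}}\bigg).
\end{aligned}$$

*Moreover, the inequality remains true when the non-negative terms $I_k$ are deleted.*

**Remark 1.** In the original statement, the index $l$ in the second part of $I_k$ is left free. Since we prove the inequality without $I_k$, every reading of that term is covered.

**Remark 2.** As in the original theorem, $\mathcal E$ is measured along the simulated paths. When $X_0=x$ is deterministic, it dominates $\mathbb E|\hat y_0(x)-y_0(x)|^2$. The passage to the law of $X_k$ for $k\geqslant1$ is a separate step (Lemor *et al.* 2006, Remark 1), which we do not revisit.

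### 2.5. Accuracy and complexity of the algorithm

Substitution in Theorem 1 gives the following result.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and put $\delta=h^{(\beta+1)/2}$ with $\beta\in\,]0,1]$. Suppose that $\mathcal A_k\leqslant c\delta^2$ and $K_{l,k}\leqslant c\delta^{-d}$ for all $k$ and $l$. If $M\geqslant h^{-(\beta+2+d(\beta+1)/2)}$, then $\mathcal E\leqslant Cc(1+B^2)h^\beta$.*

These hypotheses on the bases are the ones used by Lemor *et al.* (2006) for hypercubes of edge $\delta$, when localization effects are neglected. Their Corollary 1 takes $M$ of order $h^{-(\beta+2+d(\beta+1))}|\log h|$.

Under the same conventions, the cost $\mathcal C$ is of order $NM$ up to logarithms. For $\beta=1$, the bound on $\mathcal E$ thus improves from $\mathcal C^{-1/(4+2d)}$ to $\mathcal C^{-1/(4+d)}$. This is the exponent that Gobet and Lemor (2006) obtained for their modified algorithm with extra simulations.

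## 3. Proof of Theorems 1 and 2

We first check that a truncation level $B$ exists. Write $\|f^R\|_\infty=\sup_{t,x}|f^R(t,x,0,0)|$.

**Proposition 1.** *Under Assumptions 1 and 2, for $0\leqslant k<N$,*

$$\|y_k\|_\infty\leqslant\exp\big((C_f+C_f^2/2)T\big)\big(\|\phi^R\|_\infty+T\|f^R\|_\infty\big),\qquad\sqrt h\,\|z_{l,k}\|_\infty\leqslant\|y_{k+1}\|_\infty.$$

**Proof.** Under $\mathbb E_{k,x}$, the variables $1,\xi_{1,k},\dots,\xi_{q,k}$ are orthogonal with norms at most 1. With $\mu=\mathbb E_{k,x}\,y_{k+1}(X_{k+1})$, Bessel's inequality gives $\mu^2+h|z_k(x)|^2\leqslant\|y_{k+1}\|_\infty^2$. This proves the second bound. By (3) and the Cauchy–Schwarz inequality,

$$\begin{aligned}|y_k(x)|&\leqslant|\mu|+C_fh|z_k(x)|+C_fh\|y_{k+1}\|_\infty+h\|f^R\|_\infty\\
&\leqslant\big((1+C_f^2h)^{1/2}+C_fh\big)\|y_{k+1}\|_\infty+h\|f^R\|_\infty.\end{aligned}$$

Backward induction gives the first bound. □

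The rest of the proof consists of a pathwise recursion for the error (Proposition 2) and a bound on the mean of each of its remainder terms (Proposition 3).

### 3.1. Extra notation for the proofs

Define vectors $r_{l,k}$ (targets) and $S_{l,k}$ (responses) in $\mathbb R^M$ by

$$\begin{aligned}
r^m_{0,k}&=y_k(X^m_k),& S^m_{0,k}&=r^m_{0,k+1}+hf^R(t_k,X^m_k,r^m_{0,k+1},z_k(X^m_k)),\\
r^m_{l,k}&=\sqrt h\,z_{l,k}(X^m_k),& S^m_{l,k}&=\xi^m_{l,k}\,r^m_{0,k+1}\qquad(1\leqslant l\leqslant q).
\end{aligned}$$

Define $\hat r_{l,k}$ and $\hat S_{l,k}$ in the same way from $(\hat y,\hat z)$, and put $e_{l,k}=\hat r_{l,k}-r_{l,k}$. Then $e_{0,N}=0$, and every $e_{l,k}$ lies in the cube $Q=[-2B,2B]^M$. From now on, $\xi_{l,k}$ denotes the vector $(\xi^m_{l,k})_m$.

Let $\Pi_{l,k}$ be the orthogonal projection onto $V_{l,k}$. The algorithm reads

$$\hat r_{l,k}=[\Pi_{l,k}\hat S_{l,k}]_B,\qquad0\leqslant l\leqslant q.\tag{4}$$

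There are three remainder terms. The first two are the bias and the noise of an ordinary regression:

$$b_{l,k}=|r_{l,k}-\Pi_{l,k}r_{l,k}|,\qquad n_{l,k}=|\Pi_{l,k}(S_{l,k}-r_{l,k})|.$$

The third is the defect in the empirical analogue of (2). For $1\leqslant l\leqslant q$,

$$\Gamma_{l,k}=\max_{e\in Q}\big\{|\Pi_{l,k}(\xi_{l,k}e)|^2-2|e-\Pi_{0,k}e|^2-h|e|^2\big\}\geqslant0.$$

None of these three terms involves the output of the algorithm. When $k$ is fixed, we drop it from the subscripts.

### 3.2. Propagation of the error

**Proposition 2.** *Under Assumptions 1 and 2, for $0\leqslant k<N$ and every realization of the paths,*

$$|e_{0,k}|^2+\frac1{8q}\sum_{l=1}^q|e_{l,k}|^2\leqslant(1+Ch)|e_{0,k+1}|^2+C\rho_k,$$

*where $\rho_k=b_{0,k}^2+n_{0,k}^2/h+\sum_{l=1}^q(b_{l,k}^2+n_{l,k}^2+\Gamma_{l,k})$.*

**Proof.** Put $e=e_{0,k+1}$ and $D=(\sum_{l=1}^q|e_{l,k}|^2)^{1/2}$. The truncation in (4) is 1-Lipschitz and fixes $r_l$. Pythagoras' theorem therefore gives, for $0\leqslant l\leqslant q$,

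$$|e_{l,k}|^2\leqslant|\Pi_l\hat S_l-r_l|^2\leqslant b_l^2+\big(|\Pi_l(\hat S_l-S_l)|+n_l\big)^2.\tag{5}$$

For $l\geqslant1$ we have $\hat S_l-S_l=\xi_le$. Since $e\in Q$, (5) and the definition of $\Gamma_l$ yield

$$|e_{l,k}|^2\leqslant b_l^2+2n_l^2+2\Gamma_l+4|e-\Pi_0e|^2+2h|e|^2.$$

Summing over $l$, we get

$$\frac{D^2}{4q}\leqslant|e-\Pi_0e|^2+h|e|^2+\rho_k.\tag{6}$$

For $l=0$, Assumption 2 gives $|\hat S_0-S_0-e|\leqslant C_fh|e|+C_f\sqrt h\,D$. By (5) and the Cauchy–Schwarz inequality, with $\kappa=1+(1+8q)C_f^2$,

$$\begin{aligned}|e_{0,k}|^2&\leqslant b_0^2+\big(|\Pi_0e|+C_fh|e|+C_f\sqrt h\,D+n_0\big)^2\\
&\leqslant b_0^2+(1+\kappa h)\Big(|\Pi_0e|^2+h|e|^2+\frac{D^2}{8q}+\frac{n_0^2}h\Big).\end{aligned}\tag{7}$$

Add $D^2/(8q)$ to both sides, then use (6) and $|\Pi_0e|^2+|e-\Pi_0e|^2=|e|^2$. We obtain

$$|e_{0,k}|^2+\frac{D^2}{8q}\leqslant(1+\kappa h)\big((1+2h)|e|^2+2\rho_k\big),$$

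which proves the claim because $h\leqslant T$. □

### 3.3. Other estimates

**Proposition 3.** *Under Assumptions 1 and 2, for $0\leqslant k<N$:*

(a) $\sum_{l=0}^q\mathbb E\,b_{l,k}^2\leqslant M\mathcal A_k$;

(b) $\mathbb E\,n_{l,k}^2\leqslant CB^2\,\mathbb EK^M_{l,k}$ *for* $0\leqslant l\leqslant q$;

(c) $\mathbb E\,\Gamma_{l,k}\leqslant CB^2\big(h^{-1}\mathbb EK^M_{0,k}+\mathbb EK^M_{l,k}\big)$ *for* $1\leqslant l\leqslant q$.

We use two facts. First, let $\eta\in\mathbb R^M$ have independent centred coordinates of variance at most $\sigma^2$, and let $\Pi_V$ be the orthogonal projection onto a fixed subspace $V$. Then

$$\mathbb E|\Pi_V\eta|^2=\sum_m(\Pi_V)_{mm}\,\mathbb E\eta_m^2\leqslant\sigma^2\dim V.\tag{8}$$

The second fact is a nonlinear version of (8).

**Lemma 1.** *Let $(g_m,\Lambda_m)$, $1\leqslant m\leqslant M$, be independent pairs, each consisting of a random function $g_m:\mathbb R^2\to\mathbb R$ and a random variable $\Lambda_m\geqslant0$. Suppose that $\mathbb E\Lambda_m^2\leqslant\lambda^2$ and that, for all arguments,*

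$$\mathbb Eg_m(s,t)=0,\qquad|g_m(s,t)-g_m(s',t')|\leqslant\Lambda_m(|s-s'|+|t-t'|).$$

*Then, for fixed subspaces $U,V\subset\mathbb R^M$ and $a,a'>0$,*

$$\mathbb E\sup_{u\in U,\,v\in V}\Big\{\sum_{m=1}^Mg_m(u_m,v_m)-a|u|^2-a'|v|^2\Big\}\leqslant4\lambda^2\Big(\frac{\dim U}a+\frac{\dim V}{a'}\Big).$$

**Proof.** Write $\theta=(u,v)\in U\times V$ and $\theta_m=(u_m,v_m)$. Let $\varepsilon_1,\dots,\varepsilon_M$ be uniform on $\{-1,1\}^2$, independent of each other and of the pairs. For $m=1,\dots,M$ in turn, we replace $g_m(\theta_m)$ by $4\Lambda_m\varepsilon_m\cdot\theta_m$, and show that the expected supremum does not decrease. At each stage the supremum is integrable, since its absolute value is at most $\sum_j|g_j(0,0)|$ plus a constant times $\sum_j\Lambda_j^2$.

At step $m$, freeze all the random objects with index other than $m$. The expression in braces is then $F(\theta)+g_m(\theta_m)$, where $F$ is non-random, continuous, and tends to $-\infty$ at infinity. Let $\theta^0$ maximize $F$, and set

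$$\Psi(w)=\sup_\theta\big\{F(\theta)-F(\theta^0)+w\cdot(\theta_m-\theta^0_m)\big\},\qquad w\in\mathbb R^2.$$

Taking $\theta=\theta^0$ shows that $\Psi\geqslant0$. Since $F-F(\theta^0)\leqslant0$, we also have $4\Psi(w)\leqslant\Psi(4w)$. The Lipschitz condition and the identity $|s|+|t|=\max_{\varepsilon\in\{-1,1\}^2}\varepsilon\cdot(s,t)$ now give

$$\sup_\theta\{F(\theta)+g_m(\theta_m)\}-F(\theta^0)-g_m(\theta_m^0)\leqslant\max_\varepsilon\Psi(\Lambda_m\varepsilon)\leqslant\frac14\sum_\varepsilon\Psi(4\Lambda_m\varepsilon).$$

Both $g_m(\theta^0_m)$ and $\Lambda_m\varepsilon_m\cdot\theta^0_m$ are centred. Integrating over the objects of index $m$, we obtain

$$\mathbb E\sup_\theta\{F(\theta)+g_m(\theta_m)\}\leqslant F(\theta^0)+\mathbb E\Psi(4\Lambda_m\varepsilon_m)=\mathbb E\sup_\theta\{F(\theta)+4\Lambda_m\varepsilon_m\cdot\theta_m\}.$$

By Fubini's theorem, this justifies the replacement.

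Put $(\eta_m,\eta'_m)=\Lambda_m\varepsilon_m$. After the $M$ replacements, the supremum is

$$\sup_{u\in U,\,v\in V}\{4\eta\cdot u+4\eta'\cdot v-a|u|^2-a'|v|^2\}=\frac4a|\Pi_U\eta|^2+\frac4{a'}|\Pi_V\eta'|^2,$$

and (8) concludes the proof. □

**Proof of Proposition 3.** (a) We have $b_0^2=\min_\alpha\sum_m|y_k(X_k^m)-\alpha\cdot p_{0,k}(X_k^m)|^2$, and likewise for $l\geqslant1$. The expectation of a minimum is at most the infimum of the expectations.

For (b) and (c), we condition on $(X_k^m)_{1\leqslant m\leqslant M}$ and integrate at the end. The subspaces $V_l$ are then fixed. The pairs $(X^m_{k+1},\Delta W_k^m)$ are independent, with the laws given by $\mathbb E_{k,X_k^m}$.

(b) By (3), the coordinates of $S_l-r_l$ are independent and centred. For $l\geqslant1$, their variances are at most $B^2$, because $|S_l^m|\leqslant B|\xi_l^m|$. For $l=0$, the variable $S_0^m$ differs from the constant $hf^R(t_k,X_k^m,0,z_k(X_k^m))$ by at most $(1+C_fh)B$, so its variance is at most $CB^2$. Now apply (8).

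(c) The idea is to maximize over $e$ one coordinate at a time. Define

$$G_m(s,t)=\max_{|w|\leqslant2B}\big\{2\xi_l^m\,t\,w-2(w-[s]_{2B})^2\big\},\qquad g_m=G_m-\mathbb EG_m.$$

Maximizing over all real $w$ gives

$$G_m(s,t)\leqslant2\xi_l^m\,t\,[s]_{2B}+\tfrac12(\xi_l^m)^2t^2,\qquad\text{hence}\qquad\mathbb EG_m(s,t)\leqslant\tfrac12t^2.\tag{9}$$

For each $|w|\leqslant2B$, the expression in braces is $16B$-Lipschitz in $s$ and $4B|\xi_l^m|$-Lipschitz in $t$. The same is therefore true of $G_m$. Thus the $g_m$ satisfy the hypotheses of Lemma 1 with $\Lambda_m=4B(|\xi^m_l|+8)$ and $\lambda=36B$.

Take any $e\in Q$, with coordinates $e_m$, and put $u=\Pi_0e\in V_0$ and $v=\Pi_l(\xi_le)\in V_l$. Then

$$|v|^2=2v\cdot(\xi_le)-|v|^2,\qquad|e_m-[u_m]_{2B}|\leqslant|e_m-u_m|,\qquad|u|\leqslant|e|.$$

Using these three relations, then the definition of $G_m$, and then (9), we get

$$\begin{aligned}
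|v|^2-2|e-u|^2-h|e|^2&\leqslant\sum_m\big\{2\xi_l^mv_me_m-2(e_m-[u_m]_{2B})^2\big\}-h|u|^2-|v|^2\\
&\leqslant\sum_mG_m(u_m,v_m)-h|u|^2-|v|^2\\
&\leqslant\sum_mg_m(u_m,v_m)-h|u|^2-\tfrac12|v|^2.
\end{aligned}$$

So $\Gamma_l$ is at most the supremum of the last line over $V_0\times V_l$. By Lemma 1, its conditional mean is at most $4(36B)^2(K^M_{0,k}/h+2K^M_{l,k})$. □

### 3.4. End of the proofs

**Proof of Theorem 1.** Iterate Proposition 2 from $e_{0,N}=0$, using $1\leqslant(1+Ch)^i\leqslant\exp(CT)$ for $0\leqslant i\leqslant N$. For every $j$, this gives

$$|e_{0,j}|^2+\frac1{8q}\sum_{k=j}^{N-1}\sum_{l=1}^q|e_{l,k}|^2\leqslant C\sum_{k=0}^{N-1}\rho_k.$$

Consequently,

$$M\mathcal E=\max_j\mathbb E|e_{0,j}|^2+\sum_{k=0}^{N-1}\sum_{l=1}^q\mathbb E|e_{l,k}|^2\leqslant C\sum_{k=0}^{N-1}\mathbb E\rho_k,$$

and Proposition 3 gives the result. □

**Proof of Theorem 2.** We prove the inequality without the terms $I_k$. Since all the $e_{l,k}$ lie in $Q$, we always have

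$$\mathcal E\leqslant4(1+q)T\,B^2/h.\tag{10}$$

Take $C\geqslant3$ large enough, depending only on $T$, $q$ and $C_f$. One of the following three cases occurs.

1. $B^2\leqslant h^{\beta+2}$. Then (10) gives $\mathcal E\leqslant4(1+q)T^2h^\beta\leqslant Ch^\beta$.

2. $B^2>h^{\beta+2}$, and $Mh^{\beta+2}\leqslant B^2K_{0,k}$ for some $k<N$. The logarithm in $J_k$ is then at least 1, so $J_k\geqslant\exp(K_{0,k}-K_{0,k}/72)\geqslant1$. By (10), $\mathcal E\leqslant CB^2J_k/h$.

3. $Mh^{\beta+2}>B^2K_{0,k}$ for all $k<N$. Then
$$\frac{B^2}{hM}\sum_{k=0}^{N-1}\mathbb EK^M_{0,k}\leqslant Nh^{\beta+1}=Th^\beta,$$
and the inequality follows from Theorem 1.

All the terms on the right-hand side of Theorem 2 are non-negative, so the proof is complete. □

## 4. Conclusion

The reuse of paths can be handled by one stability estimate that is uniform over bounded error vectors. For Markovian data and a Lipschitz driver, this proves the theorem of Lemor *et al.* (2006) and replaces its exponential remainders by a term linear in the ranks of the regressions. We have not addressed lower bounds. In particular, we do not claim that the factor $1/h$ in front of $\mathbb EK^M_{0,k}$ in Theorem 1 is necessary.
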